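# Tight Convergence Rates for Wait-Avoiding Group Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wait-Avoiding Group Model Averaging (WAGMA) SGD averages possibly stale models in groups of $S$ out of $P$ nodes, and synchronizes all nodes every $\tau$ steps. For random groups, Li et al. showed that the squared gradient norm reaches $\varepsilon$ within $O(\max\{\Delta^2/\varepsilon^2,\,S^4M^4L^4/\varepsilon^2,\,P^4\tau^4\})$ steps. Here $L$, $\Delta$ and $M^2$ bound the smoothness, the initial gap and the second moment of the gradients. We improve this to
$$O\left(\Big(\frac1S+\min\Big\{\frac\tau P,\frac P\tau\Big\}\Big)\frac{L\Delta M^2}{\varepsilon^2}+\min\{\tau,P\}\,\frac{L\Delta M}{\varepsilon^{3/2}}\right).$$
For $\tau\ge2$ and small $\varepsilon$, we prove a matching lower bound that holds for every constant learning rate. Our upper bound extends to unbounded gradients, and allows global synchronization to be omitted. We also analyze the butterfly schedule used in the implementation, with $P=S^d$, and determine its worst-case leading term under arbitrary straggler patterns.

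## 1 Introduction

Data-parallel training loses time whenever fast nodes wait for slow ones. WAGMA-SGD, due to Li et al. [1], reduces this cost in two ways. It averages models within small groups, and it lets a slow node contribute whatever model is in its send buffer. An occasional global allreduce brings the replicas back together.

The convergence theorem of [1] leaves the cost of these choices unclear. Its bound grows as $S^4$, although larger groups ought to help. It requires $P^4\tau^4$ steps, and so gives no guarantee without global synchronization. It also concerns uniformly random groups, whereas the implementation follows a butterfly.

In this paper, we resolve these points by tracking the weight with which each stochastic gradient enters the global model. Our main contributions are:

- For the process analyzed in [1], we prove an improved bound for all $P$, $S$ and $\tau\le\infty$, under weaker assumptions (Theorem 3.1).
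- We show that both of its terms are necessary, on instances that satisfy the assumptions of [1] (Theorem 3.2).
- We prove convergence of the butterfly algorithm under arbitrary straggler patterns, with a tight leading term (Theorem 4.1). The group size $\sqrt P$ used in [1] appears as a threshold.

## 2 Background and Related Work

Three questions separate the existing analyses of decentralized SGD.

**Q1. Does communication preserve the average model?** It does in the framework of Koloskova et al. [2], in its recent sharpening by Takezawa et al. [3], and in gossip with periodic global averaging [4]. The same holds for the group allreduce of Moshpit SGD [5]. In WAGMA-SGD it does not, because a stale buffer replaces a newer model in the average.

**Q2. What is stale?** Even et al. [6] allow delayed gradients, but their communication acts on current models. Nadiradze et al. [7] treat non-blocking pairwise interactions, and [1] extends their approach to groups.

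**Q3. Is the rate known to be tight?** Algorithm-specific lower bounds exist for Local SGD [8], [9]. Wang et al. [10] recently showed that Push-Pull can lose linear speedup on time-varying digraphs. We know of no lower bound for WAGMA-SGD, and of no upper bound later than [1].

### 2.1 Comparison Targets

Table 1 compares our result with Theorem 4.1 of [1].

*Table 1. Steps needed with random groups, up to constants, for fixed $L,\Delta,M$.*

| Analysis | Period | Steps |
|---|---|---|
| Li et al. [1] | finite $\tau$ | $S^4\varepsilon^{-2}+P^4\tau^4$ |
| This paper | $\tau\le P/S$ | $S^{-1}\varepsilon^{-2}+\tau\varepsilon^{-3/2}$ |
| This paper | $P/S\le\tau\le P$ | $(\tau/P)\,\varepsilon^{-2}+\tau\varepsilon^{-3/2}$ |
| This paper | $P\le\tau\le PS$ | $(P/\tau)\,\varepsilon^{-2}+P\varepsilon^{-3/2}$ |
| This paper | $PS\le\tau\le\infty$ | $S^{-1}\varepsilon^{-2}+P\varepsilon^{-3/2}$ |

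### 2.2 Discussion

When communication preserves the average, all gradients have equal weight, and the leading term is that of minibatch SGD. Stale buffers make the weights unequal. The leading term itself then depends on the communication parameters, so it cannot be read off from [2]–[6].

## 3 Wait-Avoiding Averaging in Random Groups

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A bar or $\operatorname{avg}_i$ denotes an average over all nodes. A subscript $K$ denotes an average over the set $K$.

### 3.1 Algorithm Modelling

We use the process of [1, Section 4.1]. Let $2\le S\le P$ and $\tau\in\{1,2,\dots,\infty\}$. Node $i$ has a buffer $x_t^i$, a pending gradient $u_t^i$, and a model $W_t^i=x_t^i-\eta u_t^i$. Initially $x_0^i=x_0$ and $u_0^i=0$.

Let $g_t^i$ be an independent stochastic gradient of node $i$ at $W_t^i$. Step $t$ draws an independent uniform set $K$ of size $S$, and for $i\in K$ sets
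$$x_{t+1}^i=\frac1S\Big(W_t^i+\sum_{j\in K\setminus\{i\}}x_t^j\Big),\qquad u_{t+1}^i=g_t^i. \tag{1}$$
The other nodes are unchanged. If $\tau$ divides $t+1$, a global average follows: every buffer is set to the average model, and every pending gradient to zero. Thus a global average counts as an interaction of all nodes, which guarantees the staleness bound assumed in [1]. We write $\mu_t=\operatorname{avg}_iW_t^i$, and call the steps between two global averages a *period*.

### 3.2 Setup and Analytic Assumptions

The objective is $F=\operatorname{avg}_iF_i$. Each $F_i$ has an $L$-Lipschitz gradient, $F(x_0)-\inf F\le\Delta$, and the stochastic gradient $g^i(x)$ has mean $\nabla F_i(x)$.

**Assumption 1.** For all $i$ and $x$, $\mathbb E\|g^i(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.** For all $i$ and $x$, $\mathbb E\|g^i(x)\|^2\le M^2$.

Assumption 2 is the one made in [1]. It implies Assumption 1 with $\sigma=2M$. Both allow the nodes to hold different data.

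### 3.3 Convergence Result

Define
$$p=\frac SP,\qquad q=\min\{1,p\tau\},\qquad h=\min\{\tau,P\},\qquad \nu=\frac1S+\min\Big\{\frac\tau P,\frac P\tau\Big\},$$
$$T_\star=\frac{\nu L\Delta M^2}{\varepsilon^2}+\frac{hL\Delta M}{\varepsilon^{3/2}}.$$

**Theorem 3.1.** *Let $0<\varepsilon\le L\Delta$. There is a constant learning rate for which $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mu_t)\|^2\le\varepsilon$ in each of the following cases.*

1. *Assumption 1 holds, and*
$$T\ge C\Big(\frac{\nu L\Delta\sigma^2}{\varepsilon^2}+\frac{hL\Delta\sigma}{\varepsilon^{3/2}}+\frac{(h+P/S)L\Delta}{\varepsilon}\Big).$$
2. *Assumption 2 holds, $\varepsilon\le M^2$, and $T\ge CT_\star$.*

**Theorem 3.2.** *Let $\tau\ge2$ and $\varepsilon\le c\min\{q^2M^2,L\Delta/P\}$. There is a one-dimensional instance satisfying Assumption 2, in which all nodes sample the same finite family of convex $L$-smooth losses, such that*
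$$\mathbb E|F'(\mu_t)|^2>\varepsilon\qquad\text{for every }\eta>0\text{ and every }t\le cT_\star.$$

For $L\ge1$, Theorem 3.1 implies the bound of [1]. Indeed, $\nu\le3/2$ and $L\Delta M^2\le\max\{\Delta^2,L^4M^4\}$. The second term of $T_\star$ equals $(\Delta^2/\varepsilon^2)^{1/2}(L^4M^4/\varepsilon^2)^{1/4}(h^4)^{1/4}$.

For constant $\tau$, the factor $S^4$ becomes $1/S$, and the term $P^4\tau^4$ disappears. If $\tau\le P/S$ or $\tau\ge PS$, the leading term corresponds to $O(L\Delta\sigma^2/\varepsilon^2)$ gradient evaluations, which is optimal under a variance bound [11]. Intermediate periods are worse: at $\tau=P$, the leading term is larger by a factor of order $S$ than with no global synchronization.

The reason is that a node's next interaction retains only $1/S$ of its pending gradient, whereas a global average retains all of it. At $\tau=P$, about a $1/S$ fraction of the gradients carries a constant fraction of the total weight.

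### 3.4 Proof of the Upper Bound

**Preliminaries:** Checking the cases $\tau<P/S$, $P/S\le\tau\le P$ and $\tau>P$ gives
$$\frac hq=\max\Big\{h,\frac PS\Big\}\le P,\qquad \frac{\nu q^2}{2h^2}\le B:=\frac1{SP^2}+\frac q{P\tau}\le\frac{2\nu q^2}{h^2}. \tag{2}$$
We will also use $\frac12\min\{1,pn\}\le1-(1-p)^n\le\min\{1,pn\}$.

If the vectors $X^i$ are independent of each other and of $K$, then
$$\mathbb E\|X_K-\operatorname{avg}_i\mathbb EX^i\|^2\le\tfrac1S\operatorname{avg}_i\mathbb E\|X^i\|^2. \tag{3}$$
To see this, expand $\mathbb E\|X_K\|^2$ and use $\Pr(i,j\in K)\le p^2$ for $i\ne j$.

Let $\mathbb E_t$ condition on the history before step $t$. Put
$$U_t=\operatorname{avg}_i\|u_t^i\|^2,\qquad V_t=\operatorname{avg}_i\mathbb E_t\|g_t^i\|^2,\qquad \hat g_t=\operatorname{avg}_i\nabla F_i(W_t^i).$$
With $n_t=\tau-(t\bmod\tau)$, define
$$\beta_t=\tfrac1S+(1-\tfrac1S)(1-p)^{n_t},\qquad \gamma_t=\tfrac1S+(1-\tfrac1S)(1-p)^{n_t-1}.$$
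Both equal $1/S$ if $\tau=\infty$. The number $\beta_t$ is the expected fraction of a pending gradient that will be retained. Our virtual iterate and step sizes are
$$z_t=\bar x_t-\eta\beta_t\bar u_t,\qquad a_t=\eta p\gamma_t,\qquad \alpha=\eta q.$$

**Lemma 3.3.** *We have $z_{t+1}-z_t=-a_t(\hat g_t+\zeta_t)$, where $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le2(V_t+U_t)/S$. Moreover, $\mathbb E_t\|z_{t+1}-z_t\|^2\le2a_t^2(V_t+U_t)$.*

*Proof.* Let $x^+,u^+$ be the state after (1) and before any global average. Then $z_{t+1}=\bar x^+-\eta\gamma_t\bar u^+$. This also holds at the end of a period, where $\gamma_t=1$. We have $\bar x^+=\bar x-\eta u_K/P$ and $\bar u^+=\bar u+p(g_K-u_K)$. Since $\beta_t=p/S+(1-p)\gamma_t$,
$$z_{t+1}-z_t=-a_t\Big[g_K-\Big(1-\frac1{S\gamma_t}\Big)(u_K-\bar u)\Big]. \tag{4}$$
The inner coefficient lies in $[0,1]$. The claims follow from (3) and Jensen's inequality. ∎

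The step sizes satisfy $\eta/P\le a_t\le\alpha$ and are nondecreasing within a period. The numbers $(1-p)^{n_t-1}$ sum to at most $q/p$ over a period. Hence, by (2), for every $T$,
$$\sum_{t<T}a_t\le\frac{2\alpha T}h,\qquad \sum_{t<T}\frac{a_t^2}S\le2\eta^2BT\le\frac{4\nu\alpha^2T}{h^2}. \tag{5}$$
If $\tau\le P$, the sum of $a_t$ over a period lies in $[\alpha/4,2\alpha]$.

**Potential Bound:** Let
$$\Gamma_t=\operatorname{avg}_i\|x_t^i-\bar x_t\|^2+\eta^2U_t,\qquad D_t=\operatorname{avg}_i\|W_t^i-z_t\|.$$

**Lemma 3.4.** *For every $\eta>0$,*
$$\mathbb E_t\Gamma_{t+1}\le(1-\tfrac p4)\Gamma_t+p\eta^2V_t,\qquad \operatorname{avg}_i\|W_t^i-z_t\|^2\le2\Gamma_t,\qquad D_t^2\le16q\Gamma_t.$$

*Proof.* A global average sets the potential to zero, so consider (1) alone. Write $\psi=\operatorname{avg}_i\|x^i-\bar x\|^2$. For $i\in K$,
$$\|x^{i,+}-\bar x\|^2\le\tfrac32\|x_K-\bar x\|^2+3\eta^2\|u^i\|^2/S^2.$$
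By (3) and $S\ge2$, we get $\mathbb E_t\psi^+\le(1-\frac p4)\psi+\frac34p\eta^2U_t$. Adding $\eta^2\mathbb E_tU^+=\eta^2((1-p)U_t+pV_t)$ proves the first claim.

For $\beta\in[0,1]$ we have $\operatorname{avg}_i\|u^i-\beta\bar u\|^2\le U_t$. This proves the second claim, and the same bound with $\mu_t$ in place of $z_t$.

For the third, let $A$ be the set of nodes selected so far in the current period, so that $|A|\le qP$. Nodes outside $A$ share one model and have $u^i=0$. Since the deviations from $\mu_t$ sum to zero,
$$\sum_{i\notin A}\|W^i-\mu_t\|\le\sum_{i\in A}\|W^i-\mu_t\|.$$
Cauchy–Schwarz now gives $\operatorname{avg}_i\|W^i-\mu_t\|\le2\sqrt{2q\Gamma_t}$ and $\|\mu_t-z_t\|\le\eta\|\bar u\|\le\sqrt{q\Gamma_t}$. Add the two bounds. ∎

Put $e_t=\mathbb E\|\nabla F(z_t)\|^2$. We treat two settings together:

- **(A)** Assumption 1 holds, $L\eta\le1/100$, and $b_t=\sigma+\sqrt{e_t}$.
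- **(B)** Assumption 2 holds, $L\alpha\le1/100$, and $b_t=\sigma=2M$.

**Lemma 3.5.** *In both settings, $\mathbb EV_t\le2b_t^2$ and $\mathbb E\Gamma_t\le16q\eta^2b_t^2$.*

*Proof.* Let $\rho_t=\min\{1,p\,(t\bmod\tau)\}\le q$, where $t\bmod\infty=t$. We show by induction that $\mathbb E\Gamma_t\le16\rho_t\eta^2b_t^2$. This holds at the start of each period.

Suppose it holds at $t$. In setting (A), Minkowski's inequality gives
$$\sqrt{\mathbb EV_t}\le b_t+L\sqrt{2\mathbb E\Gamma_t}\le\sqrt2\,b_t.$$
Lemma 3.3 then gives $\mathbb E\|z_{t+1}-z_t\|^2\le36a_t^2b_t^2$. Therefore $b_{t+1}\ge(1-6L\eta p)b_t$, and so $b_{t+1}^2\ge(1-p/8)b_t^2$. In setting (B), the bounds on $\mathbb EV_t$ and $b_{t+1}^2$ are immediate.

If $t+1$ is in the same period, then $\rho_{t+1}=\min\{1,\rho_t+p\}$, and Lemma 3.4 yields
$$\mathbb E\Gamma_{t+1}\le\big[16(1-\tfrac p4)\rho_t+2p\big]\eta^2b_t^2\le16(1-\tfrac p8)\rho_{t+1}\eta^2b_t^2\le16\rho_{t+1}\eta^2b_{t+1}^2.\qquad∎$$

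**Convergence Proof:** We first bound the error for a general learning rate.

**Theorem 3.6.** *In settings (A) and (B), for all $T\ge h$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mu_t)\|^2\lesssim\mathcal E:=\frac{h\Delta}{\alpha T}+\frac{\nu L\alpha\sigma^2}h+L^2\alpha^2\sigma^2.$$

*Proof.* The lemmas give $\mathbb ED_t^2\le256\alpha^2b_t^2$ and $\mathbb E\|\zeta_t\|^2\le36b_t^2/S$. Also $\|\hat g_t-\nabla F(z_t)\|\le LD_t$. By smoothness and $La_t\le1$,
$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\frac{a_t}2e_t+\frac{a_t}2\Big(256L^2\alpha^2+\frac{36La_t}S\Big)b_t^2.$$
The parenthesis is at most $1/4$, and $b_t^2\le2\sigma^2+2e_t$. Summing and using (5),
$$\sum_{t<T}a_te_t\lesssim\frac{\alpha T}h\,\mathcal E. \tag{6}$$

It remains to remove the weights. If $\tau\ge P$, then $a_t\ge\alpha/h$, so $\sum_{t<T}e_t\lesssim T\mathcal E$.

If $\tau<P$, take $s,t$ in one period, and let $j$ range over that period. Minkowski's inequality gives
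$$e_t\le2e_s+72L^2\Big(\sum_ja_jb_j\Big)^2\le2e_s+144L^2\alpha\sum_ja_jb_j^2.$$
Averaging over $s$ with weights $a_s$, we obtain $e_t\lesssim\alpha^{-1}\sum_ja_je_j+L^2\alpha^2\sigma^2$. Sum over $t$, and apply (6) with $T$ rounded up to a multiple of $\tau=h$. Again $\sum_{t<T}e_t\lesssim T\mathcal E$.

Finally, $\|\mu_t-z_t\|\le D_t$, so $\mathbb E\|\nabla F(\mu_t)\|^2\lesssim e_t+L^2\alpha^2\sigma^2$. ∎

Part 1 of Theorem 3.1 follows from (2) on choosing
$$\alpha=\frac cL\min\Big\{q,\ \frac{\sqrt\varepsilon}\sigma,\ \frac{h\varepsilon}{\nu\sigma^2}\Big\}.$$
For part 2, use setting (B) and omit the entry $q$.

### 3.5 Proof of the Lower Bound

**Preliminaries:** For parameters $0<G\le H$ with $2G^2\le L\Delta$, our instances are
$$F'(x)=\max\{-G,\min\{Lx,H\}\},\qquad x_0=-\Delta/G,\qquad g(x)=F'(x)+\xi. \tag{7}$$
The noise $\xi$ is symmetric and takes finitely many values. The sample losses $F(x)+\xi x$ are convex and $L$-smooth, and $F(x_0)-\inf F\le\Delta$. Outside $I=(-G/L,G/L)$ we have $|F'|\ge G$.

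**Lemma 3.7.** *Let $X=x_0-\eta\sum_vw_vg_v$, where the weights $w_v\ge0$ are deterministic and each query point depends only on earlier noises. Put $\ell=\sum_vw_v$.*

1. *If $\eta G\ell\le\Delta/(2G)$, then $\Pr(X\notin I)\ge1/2$.*
2. *Suppose that $H=G$ and $\xi=\pm\sigma$. For a final segment $J$ of the queries, put $\ell_J=\sum_Jw_v$ and $Q_J=\sum_Jw_v^2$. If*
$$\sigma\sqrt{Q_J}\ge2G\ell_J+\frac{4\ell G^3}{L\Delta}, \tag{8}$$
*then $\Pr(X\notin I)\ge3/32$ for every $\eta>0$.*

*Proof.* With probability at least $1/2$ we have $\sum_vw_v\xi_v\ge0$. In part 1, this gives $X\le-\Delta/(2G)\le-G/L$.

In part 2, we may therefore assume that $\eta G\ell>\Delta/(2G)$. Write $X=Y-\eta N-\eta R$, where $N=\sum_Jw_v\xi_v$, $|R|\le G\ell_J$, and $Y$ is independent of $N$. Since $\mathbb EN^4\le3(\mathbb EN^2)^2$, the Paley–Zygmund inequality gives $\Pr(|N|\ge\sigma\sqrt{Q_J}/2)\ge3/16$. By symmetry, $|Y-\eta N|\ge\eta\sigma\sqrt{Q_J}/2$ with probability at least $3/32$. On that event, $|X|\ge2\eta\ell G^3/(L\Delta)>G/L$. ∎

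Conditionally on the groups, $\mu_t$ has the form required by the lemma. The last gradient of a node in a period, counting only steps before $t$, has weight $1/P$. Call such a gradient *heavy*. All other gradients have weight $1/(PS)$. A period has at most $qP$ heavy gradients. So if $J$ consists of the last $n$ steps, then
$$\ell_J\le\frac nP+q\Big(\frac n\tau+2\Big)\le\frac{4q\max\{n,h\}}h. \tag{9}$$

Let $\kappa$ be the reciprocal of a sufficiently large absolute integer. In the rest of this section, constants $C$ and those hidden in $\lesssim$ do not depend on $\kappa$. Put $\sigma=M/2$ and $G=\sqrt\varepsilon/\kappa$. Choosing $c$ in the theorem small enough ensures that
$$G\le\kappa^4q\sigma,\qquad G^2\le L\Delta/P.$$
It suffices to show that $\Pr(\mu_t\notin I)\ge\kappa$ for all $t\le cT_\star$.

**The Variance Term:** Suppose first that $\nu\sigma\ge hG$. Take $H=G$ and $\xi=\pm\sigma$, and let
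$$n_0=\Big\lfloor\frac{\nu\sigma^2}{6000G^2}\Big\rfloor\ge h.$$
We treat all $t\le n_0L\Delta/G^2$, which covers the required range.

The case $t=0$ is trivial. If $1\le t<h$, let $J$ contain only the last gradient. It is heavy and $\ell\le4$, so (8) holds.

If $t\ge h$, let $J$ consist of the last $n=\min\{t,n_0\}$ steps, and cut it into pieces at the global averages. A piece of length $j$ has one heavy gradient for each distinct node selected in it. This count is at most $P\min\{1,pj\}$, and its mean is at least half that bound. The bounds sum to at least $Pqn/\tau$. Hence, with probability at least $1/3$, there are at least $Pqn/(4\tau)$ heavy gradients in $J$. In that case,
$$Q_J\ge\max\Big\{\frac n{SP^2},\frac{qn}{4P\tau}\Big\}\ge\frac{nB}5\ge\frac{n\nu q^2}{10h^2}.$$
By (9) and $t\le nL\Delta/G^2$, the right side of (8) is at most $24Gqn/h$. Since $n\le n_0$, condition (8) holds. Thus $\Pr(\mu_t\notin I)\ge1/32$.

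**The Drift Term:** Now suppose that $\nu\sigma<hG$. Then $P^2\ge h/\nu>\sigma/G$, so $P\ge1/\kappa$. Take
$$H=\frac G{\kappa^2q}\le\kappa^2\sigma,\qquad \Pr(\xi=\sigma)=\Pr(\xi=-\sigma)=\kappa,\qquad \Pr(\xi=0)=1-2\kappa.$$
All gradients are bounded by $2\sigma=M$, and $V_t\le3\kappa\sigma^2$. It suffices to treat $t\le T_0:=\kappa^2hL\Delta\sigma/(32G^3)$. Note that $T_0\ge h$.

If $\eta\sigma\le4H/L$, then (9) gives $\eta G\ell\le\Delta/(2G)$, and Lemma 3.7 applies.

If $\eta\sigma\ge4\Delta/G$ and $t\ge1$, condition on everything except the noise of the last gradient. The three possible values of $\mu_t$ are spaced by $\eta\sigma/P\ge4G/L$. At most one of them lies in $I$, so $\Pr(\mu_t\notin I)\ge\kappa$.

In the remaining range, put $r=\eta\sigma/4$. Then $x_0\le-r$, and $F'=H$ on $[r,\infty)$. We show that nodes pushed to the right by their pending noise keep the average to the left of $I$ with constant probability, at all times.

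*Step 1: blocks.* If $\tau\le P$, let each period be a block. Otherwise, cut each period into blocks whose lengths lie in $[P,2P]$. The sum of $a_t$ over a block lies in $[\alpha/4,3\alpha]$.

Fix a block $[s,s')$, and put $\Lambda_s=\Gamma_s/(\eta\sigma)^2$. If $\tau\le P$, and in particular if $q<1$, then $\Lambda_s=\Lambda_{s'}=0$. Lemma 3.4 gives
$$\mathbb E_s\Lambda_{s'}\le\tfrac23\Lambda_s+12\kappa,\qquad \mathbb E\Lambda_s\le12\kappa. \tag{10}$$
For $t$ in the block, it also gives $\mathbb E_s\Gamma_t\le\eta^2\sigma^2(\Lambda_s+12\kappa q)$. Lemma 3.3 and Minkowski's inequality then give $\mathbb E_s(z_t-z_s)^2\lesssim\alpha^2\sigma^2(\Lambda_s+\kappa)$. Together,
$$\mathbb E_s\operatorname{avg}_i(W_t^i-z_s)^2\lesssim\eta^2\sigma^2(\Lambda_s+\kappa q). \tag{11}$$

*Step 2: drift over a block.* Consider the times $t$ in the block with $t-s\ge\lfloor(s'-s)/2\rfloor$. Their step sizes sum to at least $\alpha/8$. Blocks have length at least two, so at each such time, node $i$ has been selected during $[s,t)$ with probability at least $q/6$.

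On this event, write $W_t^i-z_s=R^i-\eta\xi^i$, where $\xi^i$ is the noise of the pending gradient. Given the groups and the history before $s$, this noise is centered and independent of $R^i$. The second moment of $R^i$ is therefore at most that of $W_t^i-z_s$. If $\xi^i=-\sigma$ and $R^i\ge-2r$, then $W_t^i-z_s\ge2r$. By (11) and Chebyshev's inequality,
$$\operatorname{avg}_i\Pr\nolimits_s(W_t^i-z_s\ge2r)\ge\kappa\big(q/6-C(\Lambda_s+\kappa q)\big)\ge\kappa(q/7-C\Lambda_s).$$
So if $z_s\ge-r$, then $\mathbb E_s\hat g_t\ge-G+H\kappa(q/7-C\Lambda_s)$ at these times. At all times, $\hat g_t\ge-G$.

Let $X=z_{s'}-z_s$, $\theta=1/(200\eta\sigma)$ and $\omega=\theta\alpha H\kappa q\le\kappa$. Since $\theta\alpha G=\kappa\omega$ and $\Lambda_s=q\Lambda_s$, Lemma 3.3 yields
$$\theta\,\mathbb E_sX\le3\kappa\omega+C_1\omega\Lambda_s-\frac\omega{56}\mathbf 1\{z_s\ge-r\} \tag{12}$$
for an absolute constant $C_1$.

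*Step 3: fluctuations.* By (4), $|X|\le18\alpha\sigma$. Hence $|\theta X|\le0.09$ and $e^{\theta X}\le9/8$. Separating the drift from the martingale in Lemma 3.3,
$$\theta^2\mathbb E_sX^2\le18\theta^2\alpha^2H^2+\chi_s\le18\kappa\omega+\chi_s,\qquad \chi_s:=\frac{32\theta^2\sigma^2}S\sum_{t=s}^{s'-1}a_t^2. \tag{13}$$

Any $j$ consecutive blocks contain $n\le2hj$ steps and meet at most $n/\tau+2$ periods. Over these steps, $\sum a_t^2/S\le2\eta^2(nB+2/P)$. Using (2), $\nu/h<G/\sigma$ and $\kappa\omega=qG/(200\sigma)$, the sum over these blocks satisfies
$$\sum\chi_s\lesssim\frac{j\nu q^2}h+\frac1P\lesssim\kappa(\omega j+1). \tag{14}$$

*Step 4: an exponential potential.* Let $\delta=8C_1\omega$ and $\Phi_s=e^{\theta z_s}(1+\delta\Lambda_s)$. Combining (10), (12) and (13) with $e^{\theta X}\le1+\theta X+\theta^2X^2$,
$$\mathbb E_s\Phi_{s'}\le e^{\theta z_s}\Big(1+C\kappa\omega+\chi_s-\frac\omega{56}\mathbf 1\{z_s\ge-r\}+\frac78\delta\Lambda_s\Big)\le\lambda_s\Phi_s+\frac\omega{56}e^{-\theta r}.$$
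Here $\lambda_s=1-\omega/56+C\kappa\omega+\chi_s\ge7/8$ is deterministic.

By (14), a product of $j$ consecutive factors $\lambda_s$ is at most $e^{C\kappa-\omega'j}$, where $\omega'=(1-C\kappa)\omega/56$. Also $\Phi_0\le e^{-\theta r}$. After $j$ blocks, therefore,
$$\mathbb E\Phi_s\le e^{C\kappa-\theta r}\Big(e^{-\omega'j}+\frac\omega{56}\cdot\frac{1-e^{-\omega'j}}{1-e^{-\omega'}}\Big)\le(1+C\kappa)e^{-\theta r}.$$

Since $\theta r=1/800$, Markov's inequality gives $\Pr(z_s<-r/2)\ge1/2000$ for small $\kappa$. For every $t$ in the block, (10) and (11) give $\Pr(\mu_t-z_s>r/4)\le C\kappa$. Hence $\mu_t\le-r/4\le-G/L$ with probability at least $1/4000\ge\kappa$. This proves Theorem 3.2. ∎

## 4 Wait-Avoiding Averaging on the Butterfly

We now turn to Algorithm 2 of [1], with plain SGD updates. As in that algorithm, all nodes sample the same data, so $F_i=F$.

### 4.1 Algorithm Modelling

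Let $P=S^d$ with $d\ge2$, and identify the nodes with $\{1,\dots,S\}^d$. A period now consists of $\tau$ iterations by every node, where $2\le\tau<\infty$. In each group collective, a group consists of the $S$ nodes that agree outside one digit, and this digit changes cyclically. Within each period, we label the digits so that collective $\tau-2-n$ acts on digit $(n\bmod d)+1$.

A *straggler pattern* records the last iteration $s(j,t)\in\{-1,\dots,t\}$ that node $j$ has finished when collective $t$ is triggered, for $0\le t\le\tau-2$. It is nondecreasing in $t$, and for each $t$ some node has $s(j,t)=t$. Patterns are otherwise arbitrary, but are fixed independently of the samples.

A period starts from a common model $y=W_0^i=Y_{-1}^i$. Node $i$ computes $Y_t^i=W_t^i-\eta g_t^i$. If $K$ is its group in collective $t$ and $\Sigma=\sum_{j\in K}Y^j_{s(j,t)}$, then
$$W_{t+1}^i=\begin{cases}\Sigma/S&\text{if }s(i,t)=t,\\ (\Sigma+Y_t^i)/(S+1)&\text{otherwise.}\end{cases} \tag{15}$$
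The next period starts from $\operatorname{avg}_iY_{\tau-1}^i$. Let $y_r$ be the common model after $r$ periods.

### 4.2 Convergence Result

Put $m=\min\{\tau,S\}$ and $R_0=\sqrt\tau L\Delta\sigma/\varepsilon^{3/2}+\tau L\Delta/\varepsilon$.

**Theorem 4.1.** *Under Assumption 1, we have $\min_{r<R}\mathbb E\|\nabla F(y_r)\|^2\le\varepsilon$ in each of the following cases.*

1. *The patterns vary arbitrarily between periods, a suitable $\eta$ is chosen without knowing them, and*
$$R\ge C\Big(\frac{m^{d-1}}P\cdot\frac{L\Delta\sigma^2}{\varepsilon^2}+R_0\Big).$$
2. *One pattern repeats in every period, $\eta$ is tuned to it, and*
$$R\ge C\Big(\frac{d\,m^{d-2}}P\cdot\frac{L\Delta\sigma^2}{\varepsilon^2}+R_0\Big).$$

*Both leading terms are tight up to a factor depending only on $d$. That is, in each case and for all sufficiently small $\varepsilon$, there are admissible patterns and an instance on which every $\eta>0$ needs at least $c_d$ times the leading term, where $c_d>0$.*

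For constant $\tau$ and $d$, the leading term thus has linear speedup in $P$ whatever the stragglers do. For $\tau\ge S$, a period is worth, in the worst case, a minibatch of size $\Theta_d(S)$ under changing patterns and $\Theta_d(S^2)$ under a repeating one.

In particular, if $S=\sqrt P$, no repeating pattern makes a period worth fewer than $cP$ samples, for any $\tau$. If $S=P^{1/3}$, its worth can fall to $O(P^{2/3})$.

### 4.3 Proof

**Preliminaries:** Call $(i,t)$, for $0\le t<\tau$, a vertex of level $t$. Reading (15) backwards defines a random walk on the vertices. It starts at $(i,\tau-1)$ with $i$ uniform.

From $v=(i,t)$ with $t\ge1$, the walk chooses a uniform node $j$ in the group $K(v)$ of $i$ in collective $t-1$, and moves to $(j,s(j,t-1))$. If $i$ was late in that collective, then with probability $1/(S+1)$ the walk instead makes a *private move* to $(i,t-1)$. It stops on leaving level $0$ or reaching level $-1$.

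Let $w_v$ be the probability of visiting $v$. Unrolling (15) shows that a period maps $y$ to $y-\eta\sum_vw_vg_v$. Put
$$\ell=\sum_vw_v\in[1,\tau],\qquad Q=\sum_vw_v^2.$$

**Collision Bound:** The quantity $Q$ is the expected number of vertices shared by two independent walks.

**Lemma 4.2.** *Every pattern satisfies $Q\le3\ell\min\{m,d\ell\}\,m^{d-2}/P$.*

*Proof.* For a group $K$, let $\pi(K)$ be the probability that the walk ever visits a node of $K$. The group prescribes $d-1$ digits. Each digit of the walk is drawn uniformly at the start, and each move redraws at most one digit. Call a draw *successful* if it gives one of the prescribed digits its prescribed value. To visit $K$, the walk needs a success in each of these digits.

We may take the draws for each digit from its own list of $\tau$ independent uniform values. A list contains a success with probability at most $m/S$, so $\pi(K)\le(m/S)^{d-1}$.

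Furthermore, the expected number of draws of prescribed digits is at most $d-1+\ell\le d\ell$. A first success thus occurs with probability at most $d\ell/S$. Conditionally on the history up to that draw, the unused parts of the other $d-2$ lists all contain successes with probability at most $(m/S)^{d-2}$. Therefore
$$\pi(K)\le\min\{m,d\ell\}\,m^{d-2}/S^{d-1}. \tag{16}$$

Now run two independent walks, always advancing the one at the higher level and breaking ties by a fixed rule. Levels strictly decrease, so the first walk to reach a shared vertex stays there until the second arrives. Every shared vertex therefore arises from a common start, which has probability $1/P$, or from a move onto the other walk's current vertex.

A move from $v$ hits any specified vertex with probability at most $1/S$. It can hit the other walk only if that walk visits a node of $K(v)$. By independence,
$$Q\le\frac1P+\frac2S\sum_vw_v\,\pi(K(v)).$$
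Substituting (16) completes the proof. ∎

**Lemma 4.3.** *If $2\le k\le S$ and $d^2k<\tau$, some pattern has $\ell\le4dk$ and $Q\ge k^d/(4\cdot50^dP)$. There is also an idle pattern with $\ell\le3$.*

*Proof.* Fix a set $A$ of $\lceil S/k\rceil<S$ digit values. The *depth* of a node is the largest $b$ such that its first $b$ digits lie in $A$. Define sets of levels
$$E_b=\{\tau-1-(b-1)(dk+1)-dn:\ 0\le n<k\}\quad(1\le b\le d),\qquad E_{d+1}=\{0\}.$$
Each $E_b$ lies above $E_{b+1}$, and a non-private move from a level in $E_b$ redraws digit $b$.

Choose one node $j^*$ of depth zero, and set $s(j^*,t)=t$. For any other node $j$, of depth $b$, let $s(j,t)$ be the largest element of $E_{b+1}\cup\{-1\}$ that is at most $t$. This is a valid pattern.

With probability at least $1/2$, the first group of the walk does not contain $j^*$. Without private moves, the walk then never meets $j^*$, and it proceeds in stages. In stage $b$, it descends through $E_b$, redrawing digit $b$ until the value lies in $A$. It then jumps to the top of a later set $E_{b'}$, at a node of depth $b'-1$.

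A stage succeeds within its $k$ attempts, with no private move, with probability at least
$$\Big(\frac S{S+1}\Big)^k\big(1-(1-1/k)^k\big)\ge e^{-1}(1-e^{-1})>\frac15.$$
The vertices in $A^d\times\{0\}$ therefore have total weight at least $5^{-d}/2$. Cauchy–Schwarz and $|A|\le2S/k$ give the bound on $Q$.

From any vertex, with probability at least $(S-1)/(S+1)\ge1/3$, the walk stops or moves to a level in $\bigcup_bE_b$. This can happen at most $dk+1$ times, so $\ell\le3(dk+1)\le4dk$.

For the idle pattern, set $s(j^*,t)=t$ and $s(j,t)=-1$ for $j\ne j^*$. Each move then stops the walk with probability at least $1/3$. ∎

**Convergence Proof:** Let $\ell_r,Q_r$ be the values of $\ell,Q$ in period $r$.

**Lemma 4.4.** *If $\eta L\tau\le1/10$, then, with sums over $r<R$,*
$$\min_{r<R}\mathbb E\|\nabla F(y_r)\|^2\le\frac{2\Delta}{\eta\sum\ell_r}+3L\eta\sigma^2\frac{\sum Q_r}{\sum\ell_r}+20L^2\eta^2\tau\sigma^2.$$

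*Proof.* Condition on the starting model $y$ of a period. Put $a=\|\nabla F(y)\|$ and $D^2=\max_v\mathbb E\|W_v-y\|^2$. Each $W_v-y$ is $-\eta$ times a combination of gradients whose coefficients lie in $[0,1]$ and sum to at most $\tau$. The gradient noises are martingale differences, so
$$D\le\eta\tau(a+LD)+\eta\sigma\sqrt\tau.$$
Hence $L^2D^2\le0.08a^2+8L^2\eta^2\tau\sigma^2$.

The next common model is $y'=y-\eta\ell(\nabla F(y)+e)-\eta N$, where $\mathbb E\|e\|^2\le L^2D^2$, $\mathbb EN=0$ and $\mathbb E\|N\|^2\le\sigma^2Q$. By smoothness,
$$\begin{aligned}\mathbb EF(y')-F(y)&\le-\eta\ell\big(\tfrac34a^2-L^2D^2\big)+\tfrac32L\eta^2\big(\ell^2a^2+\ell^2L^2D^2+\sigma^2Q\big)\\&\le-\tfrac12\eta\ell a^2+10\ell L^2\eta^3\tau\sigma^2+\tfrac32L\eta^2\sigma^2Q.\end{aligned}$$
Sum over the periods. ∎

Without stragglers, $\ell=\tau$ and $Q=\tau/P$, so the lemma recovers the full minibatch size $P\tau$.

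*Proof of Theorem 4.1.* For part 1, Lemma 4.2 gives $Q_r/\ell_r\le3m^{d-1}/P$. Apply Lemma 4.4 with $\ell_r\ge1$ and
$$\eta=\frac cL\min\Big\{\frac1\tau,\ \frac{\sqrt\varepsilon}{\sigma\sqrt\tau},\ \frac{P\varepsilon}{m^{d-1}\sigma^2}\Big\}.$$
For part 2, use $Q/\ell\le3d\ell m^{d-2}/P$, and replace the last entry by $P\varepsilon/(d\ell m^{d-2}\sigma^2)$.

For tightness, consider patterns that repeat with a cycle of $k'$ periods. Let $\ell_\circ,Q_\circ$ be the sums of $\ell_r,Q_r$ over a cycle. Use instance (7) with $H=G=\sqrt{11\varepsilon}$ and $\xi=\pm\sigma$, and put
$$n_0=\Big\lfloor\frac{\sigma^2Q_\circ}{100G^2\ell_\circ^2}\Big\rfloor,$$
which is positive for small $\varepsilon$.

For $k'\le r\le k'n_0L\Delta/G^2$, let $J$ consist of the last $nk'$ periods, where $n=\min\{\lfloor r/k'\rfloor,n_0\}$. Then $\ell_J=n\ell_\circ$ and $Q_J=nQ_\circ$, while the total weight in $y_r$ is at most $2n\ell_\circ L\Delta/G^2$. So (8) holds. For $1\le r<k'$ and small $\varepsilon$, it holds with $J$ containing only the last gradient, whose weight is $1/P$.

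Lemma 3.7 gives $\mathbb E|F'(y_r)|^2>\varepsilon$ throughout this range, and the same is true at $r=0$. Every learning rate therefore needs at least
$$c\,\frac{k'Q_\circ}{\ell_\circ^2}\cdot\frac{L\Delta\sigma^2}{\varepsilon^2}$$
periods.

If $\tau\le2d^2$, any repeating pattern suffices, since $Q/\ell^2\ge1/(P\tau)$ by Cauchy–Schwarz. Otherwise, apply Lemma 4.3 with
$$k=\min\{S,\lfloor(\tau-1)/d^2\rfloor\}\ge m/(2d^2).$$
Repeating its first pattern gives $k'Q_\circ/\ell_\circ^2\ge c_dk^{d-2}/P$, as required for part 2. Following each occurrence of that pattern by $k-1$ idle periods gives $k'=k$ and $\ell_\circ\le6dk$. Then $k'Q_\circ/\ell_\circ^2\ge c_dk^{d-1}/P$, as required for part 1. ∎

## 5 Techniques in Context

Virtual iterates are a standard tool for asynchronous methods [12], and consensus potentials appear in [1], [2], [7]. Our virtual iterate discounts each pending gradient by its expected retained fraction, which is what produces the factor $\nu$. The effect of unequal gradient weights has also been studied in federated optimization [13].

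Using an asymmetric objective to turn noise into bias follows the Local SGD lower bounds of [8], [9]. The exponential potential in Section 3.5 is a drift argument in the style of Hajek [14]. Backward walks are a classical device for averaging processes [15]. Lemma 4.2 adapts them to walks that skip levels according to an arbitrary straggler pattern.

## 6 Conclusion

For $\tau\ge2$ and small $\varepsilon$, we have determined the complexity of WAGMA-SGD with random groups up to absolute constants. Global synchronization is unnecessary for linear speedup in this model, and a badly chosen period costs a factor of order $S$. On the butterfly, we have determined the worst-case leading term for each fixed $d$.

Our lower bounds concern this algorithm with a constant learning rate. For the butterfly, we have not shown that the lower-order term $R_0$ is tight. That analysis also does not cover heterogeneous data or delays that depend on the samples.
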